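# Understanding non-linear convolution on graphs at infinite depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Di Giovanni et al. (2023) proved that a linear residual graph convolution with symmetric weights generically either over-smooths or over-sharpens. They left the non-linear case open. We settle it for every continuous, non-decreasing, piecewise-linear activation, including ReLU, leaky ReLU and hard tanh, under a step-size bound with optimal constant. For every graph and every input, the activation pattern becomes constant after finitely many layers. From then on the features are exactly a finite sum of real exponentials plus a polynomial of degree at most two. For ReLU and leaky ReLU we deduce that over-sharpening occurs only on a null set of inputs. We also give an exact criterion for over-smoothing to occur with positive probability, and we exhibit a continuum of intermediate regimes. Finally, we find the leading term of every exponentially growing trajectory for smooth activations such as GELU and SiLU.

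## 1 Introduction

A graph convolution mixes feature channels through a weight matrix, propagates the result along the edges, and applies a pointwise activation. A basic problem is to determine which information survives many such layers.

Di Giovanni et al. (2023), cited below as [DG], solved this problem for the linear update $F_{m+1}=F_m+\tau\mathsf AF_mW$ with $W$ symmetric. Their main result (Theorem 5.1 and Corollary 5.2 there) compares an attractive rate $\rho_+$ with a repulsive rate $\rho_-$, both read off the spectra of $W$ and of the graph. For a small enough step and almost every input,
$$F_m=(1+\tau\max\{\rho_+,\rho_-\})^m\big(U+O(\delta^m)\big),\qquad\delta<1.$$
The profile $U$ has the lowest graph frequency if $\rho_+>\rho_-$ (*over-smoothing*) and the highest if $\rho_->\rho_+$ (*over-sharpening*).

The proof diagonalizes the layer, which is impossible once an activation is present. In that case [DG] obtain an energy inequality but no asymptotics. This leaves two questions.

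- **Q.1** Do the features of a non-linear graph convolution have an exact expansion in the depth?
- **Q.2** If so, are over-smoothing and over-sharpening still the only generic outcomes, and what selects the outcome?

**Contributions and outline.**

- In Section 4 we answer Q.1 for all monotone piecewise-linear activations and all inputs (Theorem 4.1). We allow the self-interaction and source terms that the linear theorem omits, and make no non-degeneracy assumption.
- In Section 5 we answer Q.2 for ReLU and leaky ReLU. Theorem 5.1 contains the linear dichotomy as the case of equal slopes, and shows that over-sharpening disappears when the slopes differ. Theorem 5.2 gives the exact threshold for over-smoothing. Proposition 5.3 computes intermediate limits.
- In Section 6 we treat smooth and non-monotone variants of ReLU.

All proofs are in the appendix.

## 2 Non-linear graph convolutions and their activation patterns

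**Notation.** The graph is simple, undirected and connected, with $n\ge2$ nodes of degrees $d_i$. Set $\mathsf A_{ij}=(d_id_j)^{-1/2}$ on edges and $\mathsf A_{ij}=0$ otherwise. The Laplacian $\Delta=I-\mathsf A$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$, and its kernel is spanned by a positive unit vector $\phi_0$. Put $\kappa=\lambda_{n-1}-1\in(0,1]$. We identify a matrix in $\mathbb R^{n\times d}$ with the vector of its stacked columns, and $|\cdot|$ is the Euclidean norm.

**The model.** We study the general layer of [DG] with shared weights,
$$F_{m+1}=F_m+\tau\,\sigma\big(-F_m\Omega+\mathsf AF_mW-F_0\tilde W\big),\tag{1}$$
where $\tau>0$ and $\Omega,W\in\mathbb R^{d\times d}$ are symmetric. Let $M=W\otimes\mathsf A-\Omega\otimes I$. The pre-activations $z_m=MF_m-F_0\tilde W$ satisfy
$$z_{m+1}=z_m+\tau M\sigma(z_m).\tag{2}$$

**Activation patterns.** Call $\sigma$ *admissible* if it is continuous and piecewise affine, with finitely many pieces and slopes in $[0,1]$. A larger maximal slope can be absorbed into $\tau$.

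A *piece* is a maximal closed interval on which $\sigma$ is affine. A *cell* is a product of pieces, one for each coordinate. On a cell, $\sigma(z)=Dz+b$ with $D$ diagonal, and we write
$$M_D=D^{1/2}MD^{1/2}.$$

**Frequency response.** When it exists, let
$$\mathcal R_\infty=\lim_{m\to\infty}\frac{\operatorname{trace}(F_m^\top\Delta F_m)}{|F_m|^2}.$$
Following [DG], a trajectory is *low-frequency-dominant* (LFD) if $\mathcal R_\infty=0$, and *high-frequency-dominant* (HFD) if $\mathcal R_\infty=\lambda_{n-1}$.

## 3 Deep limits and symmetric networks: related work

**Deep graph convolutions.** The linear analysis has been extended to directed graphs and fractional Laplacians (Maskey et al., 2023), to non-symmetric and random weights (Chen et al., 2025), and to simplicial complexes (Liao et al., 2026).

The closest non-linear result we know is also due to Liao et al. It concerns activations tangent to the identity at zero, applied after the residual sum. It gives a finite-depth bound, and an infinite-depth limit for contractive dynamics with small inputs. Other non-linear results treat non-residual layers with small weights (Oono and Suzuki, 2020) or non-negative weights (Zhang et al., 2025). Zhu et al. (2026) linearize around a synchronized equilibrium, and the sufficiency half of our Theorem 5.2 is a local argument of that kind.

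**Symmetric networks.** Our Lyapunov functions are of the type introduced by Hopfield (1984). See Marcus and Westervelt (1989) for discrete time and Hahnloser et al. (2003) for ReLU units. The principle that a piecewise-quadratic energy has Łojasiewicz exponent $1/2$, and so yields geometric convergence, appears in Luo and Tseng (1992) and Forti and Tesi (2006). Rescaled homogeneous flows and their non-linear eigenvectors are studied by Hynd and Lindgren (2016) and Bungert and Burger (2021).

Convergence alone does not prevent a trajectory from changing cell forever. Shen et al. (2010) study such infinite switching in conewise linear systems.

**Strategy.** We use an energy adapted to the growth rate of a trajectory to extract its leading term. This term vanishes at every coordinate that keeps switching. Subtracting it therefore produces a slower trajectory with the same switching coordinates. Only finitely many rates are possible, so no coordinate can switch forever. For polynomial growth we use a discrete monotonicity formula modelled on that of Weiss (1999).

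## 4 Frozen activation patterns: an exact expansion in the depth

**Theorem 4.1.** *Let $\sigma$ be admissible and $I+\tau M\succ0$. For every input $F_0$ there are a cell $(D,b)$ and an integer $m_0$ such that $z_m$ lies in that cell for all $m\ge m_0$. Moreover, for $m\ge m_0$,*
$$F_m=\sum_{\rho\in\operatorname{spec}(M_D)\setminus\{0\}}(1+\tau\rho)^m\,U_\rho+P_0+mP_1+m^2P_2,\tag{3}$$
*where the coefficients do not depend on $m$, $1+\tau\rho>0$, and $DMU_\rho=\rho U_\rho$. If $\tilde W=0$, then for almost every input all the $U_\rho$ are non-zero.*

For $\sigma=\mathrm{id}$ and $\Omega=\tilde W=0$, formula (3) is the spectral expansion behind the theorem of [DG]. In general the input selects $D$, and $M_D$ takes over the role of $W\otimes\mathsf A$.

**Corollary 4.2.** *Under the same assumptions, unless $F_m=0$ for all large $m$, the limit $F_\infty=\lim F_m/|F_m|$ exists, and hence so does $\mathcal R_\infty$.*

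**The role of the assumptions.** Write $\sigma_\alpha(s)=\max\{s,\alpha s\}$ for $\alpha\in[0,1]$, and let $\Omega=\tilde W=0$.

Take $d=1$, $W=\mu<0$ and $F_0=\phi_0$. The step condition then reads $\tau|\mu|<1$. If $\tau|\mu|>1$, choose $\alpha<1$ with $\tau\alpha|\mu|>1$. By (2), $z_m$ changes sign at every layer. So the constant in the step condition cannot be increased, although the linear theorem of [DG] tolerates larger steps.

Symmetry is also needed. If $W$ is a quarter turn, $\sigma=\mathrm{id}$ and $F_0=\phi_0v^\top\neq0$, then the normalized features rotate forever.

## 5 How the activation interacts with the graph and channel spectra

**Assumption.** In this section $\sigma=\sigma_\alpha$, $\Omega=\tilde W=0$, $W\ne0$ and $I+\tau M\succ0$.

Let $\mu_0\le\dots\le\mu_{d-1}$ be the eigenvalues of $W$. The two linear rates are
$$\rho_+=\mu_{d-1},\qquad\rho_-=-\kappa\mu_0 .$$

### 5.1 What remains of the dichotomy

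**Theorem 5.1.** *For almost every input, $F_\infty$ exists and satisfies*
$$\sigma(\mathsf AF_\infty W)=\rho F_\infty,\qquad\rho=\lambda_{\max}(M_D)\ge\alpha\max\{\rho_+,\rho_-\}.$$
*For almost every input the following also hold.*

1. *If $\alpha>\max\{0,1-\lambda_1\}$ and $\alpha\rho_+>\rho_-$, then the trajectory is LFD.*
2. *If $\alpha>0$ and $\alpha\rho_->\rho_+$, then*
$$\mathcal R_\infty\ge\lambda_{n-1}\,\frac{\alpha\rho_--\rho_+}{\rho_--\rho_+}>0.$$
3. *If $\alpha<1$, then $F_\infty^\top\phi_0\ne0$, so the trajectory is not HFD. If $\alpha=0$ and the features are unbounded, then $\mathcal R_\infty\le1$.*

At $\alpha=1$, parts 1 and 2 are the dichotomy of [DG]. For $0<\alpha<1$ and $\alpha\rho_->\rho_+$, parts 2 and 3 show that on every graph almost every trajectory is neither LFD nor HFD.

### 5.2 The exact threshold for over-smoothing

The linear threshold survives if it is applied to a gated version of the weights.

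**Theorem 5.2.** *Fix $\alpha\in[0,1]$. For almost every symmetric $W$, the following are equivalent.*

1. *The LFD inputs form a set of positive measure.*
2. *There is $v\in\mathbb R^d$ such that $Wv$ has no zero entry and, with $G=\operatorname{diag}(\sigma'(Wv))$ and $W_G=G^{1/2}WG^{1/2}$,*
$$\sigma(Wv)=\lambda_{\max}(W_G)\,v,\qquad\lambda_{\max}(W_G)>-\kappa\,\lambda_{\min}(W_G).$$

*For every symmetric $W$, statement 2 implies that a non-empty open set of inputs is LFD.*

For example, take ReLU, $W=\begin{pmatrix}1&-1\\-1&-t\end{pmatrix}$ and $v=(1,0)^\top$. Then $W_G=\operatorname{diag}(1,0)$, so an open set of inputs over-smooths for every $t$. For large $t$, the linear model with the same weights over-sharpens.

### 5.3 A continuum of intermediate regimes

**Proposition 5.3.** *Let the graph be bipartite, so that $\lambda_{n-1}=2$.*

1. *If $d=1$, $W<0$ and $\alpha>0$, then $\mathcal R_\infty=1+\frac{2\sqrt\alpha}{1+\alpha}$ for almost every input.*
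2. *If $\alpha=0$ and $W=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-1\end{pmatrix}$ with $0<\vartheta<\pi/2$, then on a non-empty open set of inputs the features grow exponentially and $\mathcal R_\infty=1-\cos\vartheta$.*

In particular, the bound $\mathcal R_\infty\le1$ in Theorem 5.1 is optimal.

## 6 Extending the expansion to smooth activations

GELU, SiLU, ELU and softplus all differ from ReLU by a bounded function. The next result needs nothing more, and it allows steps twice as large.

**Theorem 6.1.** *Let $\sigma:\mathbb R\to\mathbb R$ satisfy $\sup|\sigma-\sigma_\alpha|<\infty$ for some $\alpha\in[0,1]$, and let $2I+\tau M\succ0$. For every input of (1), either $|F_m|=O(m^2)$, or there are $\rho>0$, $U\ne0$ and $\delta<1$ such that*
$$F_m=(1+\tau\rho)^m\big(U+O(\delta^m)\big),\qquad\sigma_\alpha(MU)=\rho U.$$

For the four activations above, $U$ is entrywise non-negative. Hence every exponentially growing trajectory has $\mathcal R_\infty\le1<\lambda_{n-1}$.

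The constant $2$ cannot be increased. With $\sigma=\mathrm{id}$, $\Omega=\tilde W=0$, $W=\mu<-2/\tau$ and $F_0=\phi_0$, the features grow exponentially with alternating sign.

## 7 Conclusions

**Summary.** Under the step condition, a graph convolution with shared symmetric weights and an admissible activation becomes affine after finitely many layers. Its deep limit is governed by the spectrum of a gated operator selected by the input. With ReLU or leaky ReLU, over-smoothing persists, while over-sharpening gives way to limits that mix several frequencies.

**Limitations and future work.** We give no bound on the freezing depth $m_0$, and we do not treat continuous time or layer-dependent weights. For bounded smooth activations such as tanh, Theorem 6.1 gives no information.

## Overview of the appendix

- Appendix A proves three lemmas on recursions of the form (2).
- Appendix B proves Theorem 4.1, Corollary 4.2 and Theorem 6.1.
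- Appendix C proves the results of Section 5.

**Conventions.** A *gate* is a map $g(z)=(g_i(z_i))_{i\le N}$ with every $g_i$ admissible. Its cells are defined as in Section 2. A gate is *conic* if $g(tz)=tg(z)$ for all $t>0$. In that case $b=0$ on every cell, and $0\le\langle g(z),z\rangle\le C|g(z)|^2$. Every gate is at bounded distance from the conic gate $g_\infty(z)=\lim_{t\to\infty}g(tz)/t$.

Throughout, $K$ is a symmetric matrix with $K\succ-\theta I$, where $\theta\in(0,2)$. In the applications $K=\tau M$. An *orbit* is a sequence with $z_{k+1}=z_k+Kg(z_k)$. Constants $c,C>0$ and $\delta\in(0,1)$ may change from line to line but never depend on $k$.

## A Energy estimates

### A.1 One layer

Given $y,y'\in\mathbb R^N$, put $v=y'-y$ and $y(t)=y+tv$. Split $[0,1]$ into finitely many intervals on each of which $y(t)$ stays in one cell, denoted $(D(t),b(t))$. Define
$$\epsilon(t)=g(y(t))-g(y)=\int_0^tD(s)v\,ds,\qquad S=\langle v,\epsilon(1)\rangle=\int_0^1\langle v,D(t)v\rangle\,dt.$$
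Since the slopes lie in $[0,1]$,
$$|\epsilon(t)|^2\le\langle v,\epsilon(t)\rangle\le S.\tag{4}$$
By diagonalization, every symmetric matrix $B$ satisfies
$$|\langle\xi,B\xi\rangle|\le C_B|B\xi|^2\quad\text{for all }\xi.\tag{5}$$

**Lemma A.1.** *Assume one of the following: $r=0$; or $g$ is conic and $r>0$; or $g$ is conic, $\theta<1$ and $-\theta\le r<0$. Let*
$$H(y)=\langle g(y),Kg(y)-ry\rangle,\qquad(1+r)y'=y+Kg(y)+e.$$
*Then, with constants independent of $y$ and $e$:*

- *(a) $H(y')-H(y)\ge cS-C|e|^2$.*
- *(b) If $g$ is conic, then $|H(y)|\le C(S+|e|^2)$.*
- *(c) If $r=0$ and $e=0$, then $\min\{1,\operatorname{dist}(H(y),\mathcal V)\}\le CS$, for a finite set $\mathcal V$ depending only on $g$ and $K$.*

*Proof.* Put $\beta(t)=\int_0^ts\langle v,D(s)v\rangle\,ds\in[0,S]$. Since $|\epsilon_i(s)|\le s|v_i|$, we have
$$|\epsilon(1)|^2=2\int_0^1\langle\epsilon(s),D(s)v\rangle\,ds\le2\beta(1).$$
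If $g$ is conic, differentiation on each cell gives
$$\langle g(y(t)),y(t)\rangle-\langle g(y),y\rangle=2\langle y,\epsilon(t)\rangle+2\beta(t).$$
Also $Kg(y)-ry=(1+r)v-e$. In all three cases it follows that
$$H(y(t))-H(y)=2(1+r)\langle v,\epsilon(t)\rangle+\langle\epsilon(t),K\epsilon(t)\rangle-2r\beta(t)-2\langle e,\epsilon(t)\rangle.\tag{6}$$

Take $t=1$. If $r\ge0$, the first three terms on the right sum to at least $(2-\theta)S$. If $r<0$, they sum to at least
$$2(1+r)S-(\theta+r)|\epsilon(1)|^2\ge(2+r-\theta)S\ge2(1-\theta)S.$$
The last term is at least $-2|e|\sqrt S$. This proves (a).

Now choose $t$ with $\langle v,D(t)v\rangle\le S$. Write $\hat y=y(t)$, $(D,b)=(D(t),b(t))$ and $\xi=D^{1/2}\hat y$. We have
$$Kg(\hat y)-r\hat y=(1+r-rt)v-e+K\epsilon(t).$$
Together with (4) and (6), this gives
$$|H(\hat y)-H(y)|+\big|D^{1/2}(Kg(\hat y)-r\hat y)\big|^2\le C(S+|e|^2).\tag{7}$$

For (b), let $B=D^{1/2}KD^{1/2}-rI$. Then $H(\hat y)=\langle\xi,B\xi\rangle$ and $B\xi=D^{1/2}(Kg(\hat y)-r\hat y)$. There are finitely many cells, so (5) and (7) prove (b).

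For (c), consider the quadratic polynomial $Q(\zeta)=\langle b+D^{1/2}\zeta,K(b+D^{1/2}\zeta)\rangle$. Then $Q(\xi)=H(\hat y)$, and $|\nabla Q(\xi)|^2\le CS$ by (7). If $Q$ has no critical point, the affine map $\nabla Q$ is bounded away from zero, so $S\ge c$. Otherwise $Q$ has a single critical value $Q^*$, and (5), centred at a critical point, gives $|Q(\xi)-Q^*|\le CS$. Let $\mathcal V$ consist of $0$ and these critical values, and apply (7) once more. ∎

### A.2 Exponential rates

**Lemma A.2.** *Let $g$ be conic and $z_{k+1}=z_k+Kg(z_k)+e_k$, with $e_k$ bounded. Put $u_k=g(z_k)$ and $\gamma=\limsup|u_k|^{1/k}$.*

- *(a) If $\gamma\le1$, then $\langle u_k,Ku_k\rangle\le C$ and $u_k=O(k)$.*
- *(b) Suppose that $\gamma>1$, or that $\theta<1$, $e_k\equiv0$ and $u_0\ne0$. Then $\gamma>0$ and $u_k=\gamma^k(u^*+O(\delta^k))$ with $u^*\ne0$.*

*Proof.* Since $g$ is Lipschitz, $\gamma<\infty$. Since it is conic, $|H(y)|\le C|g(y)|^2$ for each fixed $r$.

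In the second case of (b), apply Lemma A.1(a) with $r=-\theta$ to the sequence $(1-\theta)^{-k}z_k$. Its energy is non-decreasing, and the initial value is at least $\langle u_0,(K+\theta I)u_0\rangle>0$. Hence $|u_k|\ge c(1-\theta)^k$ and $\gamma\ge1-\theta$.

Now take $r=0$ in (a) and $r=\gamma-1$ in (b). Let $y_k=(1+r)^{-k}z_k$ and $h_k=H(y_k)$. Let $S_k$ be the quantity $S$ for the pair $y_k,y_{k+1}$. Lemma A.1(a,b) applies with $e=(1+r)^{-k}e_k$ and gives
$$h_{k+1}-h_k\ge c(S_k+|h_k|)-C\zeta^k,\qquad0<c<1.\tag{8}$$
Here $\zeta=1$ in (a) and $\zeta\in(0,1)$ in (b).

By (8), the numbers $h_k'=h_k-(C/c)\zeta^k$ satisfy $h_{k+1}'\ge(1+c)h_k'$. Our choice of $r$ ensures that $\limsup|h_k|^{1/k}\le1$. So no $h_k'$ is positive, that is, $h_k\le(C/c)\zeta^k$ for all $k$.

In (a) this is the first claim. Summing (8) gives $\sum_{j<k}S_j=O(k)$. By (4) and Cauchy–Schwarz, $|u_k-u_0|\le\sum_{j<k}\sqrt{S_j}=O(k)$.

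In (b), inequality (8) also gives $h_{k+1}\ge(1-c)h_k-C\zeta^k$. Thus $h_k=O(\delta^k)$, and then $S_k=O(\delta^k)$ by (8). By (4), $g(y_k)=\gamma^{-k}u_k$ converges geometrically. A zero limit would contradict the definition of $\gamma$. ∎

### A.3 Polynomial growth

**Lemma A.3.** *Let $\theta<1$. Let $z_k$ be an orbit of any gate, put $u_k=g(z_k)$, and suppose that $\limsup|u_k|^{1/k}\le1$. Then $u_k/k$ converges. If the limit is zero, then $u_k=u^*+O(\delta^k)$ for some $u^*$.*

*Proof.* Let $q_k=\langle u_k,Ku_k\rangle$. Let $S_k$ be the quantity $S$ for the pair $z_k,z_{k+1}$, and put $R_k=1+S_k$. Lemma A.2(a), applied to $g_\infty$, gives $u_k=O(k)$ and $q_k\le C(1+|u_k|)$. Lemma A.1(a) gives $q_{k+1}-q_k\ge cS_k$. Hence
$$q_k=O(k),\qquad\sum_{j<k}R_j=O(k),\qquad\sum_{k\ge1}R_k/k^2<\infty.$$

*The case $u_k=o(k)$.* Here $q_k=o(k)$. If $q_k\to\infty$, then Lemma A.1(c) gives $S_k\ge c$ eventually, so $q_k\ge ck$ eventually, a contradiction. Thus $q_k$ increases to a finite limit $q_\infty$, and $S_k\to0$. By Lemma A.1(c), $q_\infty\in\mathcal V$, and for large $k$
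$$q_\infty-q_k\le CS_k\le C(q_{k+1}-q_k).$$
So $q_\infty-q_k$ and $S_k$ decay geometrically, and (4) gives $u_k=u^*+O(\delta^k)$.

*A monotonicity formula.* It remains to show that $u_k/k$ converges. Let $z(t)$ be the segment from $z_k$ to $z_{k+1}$, so that $v=Ku_k$. Decompose
$$u_k=a(t)+w(t),\qquad a(t)=D(t)z(t),\qquad w(t)=b(t)-\epsilon(t).$$
Then $|w|^2\le CR_k$ and $2\langle a,v\rangle-q_k=\langle a,Ka\rangle-\langle w,Kw\rangle$. Applying (5) to $D^{1/2}KD^{1/2}$ gives
$$|\langle a,Ka\rangle|\le C|D^{1/2}Ka|^2=C|D^{1/2}(v-Kw)|^2.$$
Therefore
$$|2\langle a(t),v\rangle-q_k|\le C\big(R_k+\langle v,D(t)v\rangle\big).\tag{9}$$

Define $\Psi(z)=2\sum_i\int_0^{z_i}s\,g_i'(s)\,ds$. On each cell, $\Psi(z)-\langle z,Dz\rangle$ is constant. In particular $\Psi_k:=\Psi(z_k)=O(1+|u_k|^2)=O(k^2)$. Since $\frac d{dt}\Psi(z(t))=2\langle a(t),v\rangle$, integrating (9) gives
$$\Psi(z(t))=\Psi_k+tq_k+O(R_k).\tag{10}$$
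Expanding the square and using (9) and (10), we find
$$T_k:=\int_0^1\Big|D(t)^{1/2}\Big(v-\frac{z(t)}k\Big)\Big|^2dt=S_k-\frac{q_k}k+\frac{\Psi_k}{k^2}+O\Big(\frac{R_k}k\Big).\tag{11}$$
In particular $T_k=O(R_k)$.

Let $\eta_k=u_{k+1}-u_k-u_k/k$. Then
$$\eta_k=\int_0^1D(t)\Big(v-\frac{z(t)}k\Big)dt-\frac1k\int_0^1w(t)\,dt,$$
so $|\eta_k|^2\le T_k+O(R_k/k)$. Direct expansion also gives
$$q_{k+1}-q_k=2S_k+\langle\eta_k,K\eta_k\rangle+\frac{2S_k}k-\frac{q_k}{k^2}.\tag{12}$$

The sequence $J_k=q_k/k-\Psi_k/k^2$ is bounded. By (10) at $t=1$, then (11) and (12), and finally $K\succ-I$,
$$\begin{aligned}J_{k+1}-J_k&=\frac1k\Big(q_{k+1}-q_k-\frac{2q_k}k+\frac{2\Psi_k}{k^2}\Big)+O\Big(\frac{R_k}{k^2}\Big)\\&=\frac{2T_k+\langle\eta_k,K\eta_k\rangle}k+O\Big(\frac{R_k}{k^2}\Big)\ \ge\ \frac{T_k}k-C\frac{R_k}{k^2}.\end{aligned}$$
Hence $\omega_k:=T_k+|\eta_k|^2+R_k/k$ satisfies $\sum_k\omega_k/k<\infty$.

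*Limit points.* We have $u_{k+1}/(k+1)-u_k/k=\eta_k/(k+1)$. By Cauchy–Schwarz, the oscillation of $u_k/k$ on the block $2^j\le k\le2^{j+1}$ tends to zero as $j\to\infty$. So does the minimum of $\omega_k$ on this block.

It follows that the limit points of the bounded sequence $u_k/k$ form a connected set, and that each limit point $p$ is attained along a subsequence with $\omega_k\to0$. For each $k$ in this subsequence, choose $t$ at which the integrand in (11) is at most $T_k$. Passing to a further subsequence, we may assume that the cell $(D,b)$ at these times is fixed. We assign this cell to $p$.

Along the subsequence, $w/k\to0$, so $a/k\to p$ and $p\in\operatorname{ran}D$. Also $Dv-a/k\to0$. This gives the first of the following relations, and dividing it by $k$ gives the second:
$$DKu_k\to p,\qquad DKp=0.$$
Finally, $u_{k+1}-u_k=\eta_k+u_k/k\to p$. So whenever $D_{ii}=0$,
$$|u_{k,i}-b_i|=|\epsilon_i(t)|\le|u_{k+1,i}-u_{k,i}|\to|p_i|=0.$$

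Suppose that $p$ and $p'$ are assigned the same cell, and write $p-p'=D\xi$. The vector $K(p-p')$ is supported on $\{i:D_{ii}=0\}$. Along the subsequence for $p$,
$$\langle\xi,p\rangle=\lim\langle\xi,DKu_k\rangle=\lim\langle K(p-p'),u_k\rangle=\langle K(p-p'),b\rangle.$$
The subsequence for $p'$ gives the same value for $\langle\xi,p'\rangle$. Thus $\langle\xi,D\xi\rangle=0$, and $p=p'$. The set of limit points is finite and connected, so it is a single point. ∎

## B Proofs for Sections 4 and 6

### B.1 The pattern freezes

We prove that if $\theta<1$, every orbit of every gate eventually stays in one cell. By (2), this is the first assertion of Theorem 4.1.

Call a coordinate *settled* if it eventually stays in one piece of $g_i$, and *restless* otherwise. A coordinate tending to $+\infty$ or to $-\infty$ is settled. Suppose that some coordinate is restless.

Discard finitely many terms, and replace $g_i$ at each settled coordinate by the affine function with which it eventually agrees. From now on, **$g_i$ is affine unless $i$ is restless**. Write $u_k=g(z_k)$.

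**Step 1: remove growing exponentials.** Suppose that $\gamma=\limsup|u_k|^{1/k}>1$. Lemma A.2(b), applied to $g_\infty$, gives $u_k=\gamma^k(u^*+O(\delta^k))$ with $u^*\ne0$. Summing the recursion yields
$$z_k=\gamma^k(z^*+O(\delta^k)),\qquad(\gamma-1)z^*=Ku^*,\qquad g_\infty(z^*)=u^*.$$
So $\gamma$ is an eigenvalue of one of the finitely many matrices $I+KD$.

If $z_i^*\ne0$, then $i$ is settled and $g_i$ is affine. Hence $g(z_k-\gamma^kz^*)=u_k-\gamma^ku^*$, and $z_k-\gamma^kz^*$ is an orbit of the same system. Its restless coordinates are unchanged, and its rate is strictly smaller than $\gamma$. After finitely many repetitions we have $\gamma\le1$.

**Step 2: remove the linear part of $u_k$.** By Lemma A.3, $u_k=kp+o(k)$. Hence $z_k=\frac12k^2Kp+o(k^2)$.

- If $p_i\ne0$, then $z_{k,i}\to\pm\infty$, so $g_i$ is affine with some slope $a_i>0$. Then $z_{k,i}=O(k)$, which forces $(Kp)_i=0$.
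- If $(Kp)_i\ne0$, then $i$ is settled, and $g_i$ is constant because $u_k=O(k)$.

Put $f_i=p_i/a_i$ if $p_i\ne0$, and $f_i=0$ otherwise. The sequence $\tilde z_k=z_k-kf-\binom k2Kp$ agrees with $z_k$ at the restless coordinates, and
$$g(\tilde z_k)=u_k-kp=o(k),\qquad\tilde z_{k+1}=\tilde z_k+Kg(\tilde z_k)-f.$$
To absorb the forcing $f$, append one coordinate with constant activation $L$, and replace $K$ by
$$\begin{pmatrix}K&-f/L\\-f^\top/L&0\end{pmatrix}.$$
For large $L$ this matrix is still $\succ-\theta I$. Defining the new coordinate by the recursion, we obtain an orbit with the same restless coordinates and with $u_k=o(k)$. By Lemma A.3, we may therefore assume that $u_k=u^*+O(\delta^k)$.

**Step 3: pass to a conic gate.** For some $z^*$ we now have
$$z_k=kKu^*+z^*+w_k,\qquad w_k=-\sum_{j\ge k}K(u_j-u^*)=O(\delta^k).$$
If $(Ku^*)_i\ne0$, then $i$ is settled, and $g_i$ is constant because $u_k$ is bounded. In this case put $\hat g_i=0$. Otherwise $z_{k,i}\to z_i^*$, and we put
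$$\hat g_i(s)=\lim_{t\downarrow0}\frac{g_i(z_i^*+ts)-g_i(z_i^*)}t.$$
The gate $\hat g$ is conic, and it is linear at the settled coordinates. For large $k$ we have $\hat g(w_k)=u_k-u^*$. After discarding finitely many terms, $w_k$ is thus an orbit of $\hat g$.

If $i$ is restless, then $w_{k,i}$ takes both strict signs infinitely often. Otherwise $z_{k,i}$ would approach $z_i^*$ from one side and would be settled.

**Step 4: remove decaying exponentials.** The orbit $w_k$ is not constant, so $\hat g(w_0)\ne0$. Lemma A.2(b) gives $\hat g(w_k)=\gamma^k(\hat u+O(\delta^k))$ with $\hat u\ne0$ and $\gamma>0$. Since $w_k\to0$, we have $\gamma<1$. Summing the recursion from $k$ to infinity gives
$$w_k=\gamma^k(w^*+O(\delta^k)),\qquad(\gamma-1)w^*=K\hat u,\qquad\hat g(w^*)=\hat u.$$
Again $\gamma$ belongs to a finite set determined by $K$ and $\hat g$.

The sign changes force $w_i^*=0$ at every restless coordinate. Therefore $w_k-\gamma^kw^*$ is an orbit of $\hat g$. It tends to zero, has the same sign changes at the restless coordinates, and has a strictly smaller rate. Step 4 can thus be repeated indefinitely. This produces an infinite strictly decreasing sequence in a finite set, a contradiction. ∎

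### B.2 The expansion

*End of the proof of Theorem 4.1.* For $m\ge m_0$, the increments $u_m=(F_{m+1}-F_m)/\tau$ satisfy $u_{m+1}=(I+\tau DM)u_m$.

The matrices $DM$ and $M_D$ have the same eigenvalues. These exceed $-1/\tau$, because $I+\tau M\succ0$ and $0\preceq D\preceq I$. The minimal polynomial $\pi$ of the symmetric matrix $M_D$ has simple roots, and
$$DM\,\pi(DM)=D^{1/2}\pi(M_D)D^{1/2}M=0.$$
So the non-zero eigenvalues of $DM$ are semisimple, and its Jordan blocks at zero have size at most two. Summing the increments gives (3).

Now let $\tilde W=0$. At each point the layer map agrees with one of the finitely many invertible affine maps $F\mapsto(I+\tau DM)F+\tau b$. Preimages of null sets are therefore null, which gives:

> **(N)** Given finitely many proper affine subspaces, for almost every input no $F_m$ lies in any of them.

Let $\Pi_\rho$ be the spectral projection of $DM$ for an eigenvalue $\rho\ne0$. Then
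$$U_\rho=(1+\tau\rho)^{-m_0}\,\Pi_\rho(F_{m_0}+b/\rho).$$
Apply (N) to the subspaces $\{F:\Pi_\rho(F+b/\rho)=0\}$, over all cells and all such $\rho$. ∎

*Proof of Corollary 4.2.* The scalar sequences in (3) are eventually positive and have pairwise different orders of growth. The fastest one with a non-zero coefficient determines $F_\infty$. ∎

### B.3 Smooth activations

*Proof of Theorem 6.1.* Equation (2) has the form required in Lemma A.2, with $g=\sigma_\alpha$ and $e_k=\tau M(\sigma-\sigma_\alpha)(z_k)$.

If $\gamma\le1$, then $\sigma(z_k)=O(k)$, so $|F_m|=O(m^2)$.

If $\gamma>1$, then $\sigma(z_k)=\gamma^k(u^*+O(\delta^k))$ with $u^*\ne0$. Summing (1) gives the stated expansion with $\rho=(\gamma-1)/\tau$ and $U=u^*/\rho$. Since $\gamma^{-m}z_m\to MU$, we obtain $\sigma_\alpha(MU)=u^*=\rho U$. ∎

## C Proofs for Section 5

Let $\mathcal L=\{\phi_0v^\top:v\in\mathbb R^d\}$. A trajectory is LFD exactly when $F_\infty\in\mathcal L$.

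Both $\mathcal L$ and $\mathcal L^\perp$ are invariant under $M=W\otimes\mathsf A$. The eigenvalues of $M$ are $\mu_j(1-\lambda_\ell)$, so $\lambda_{\max}(M)=\max\{\rho_+,\rho_-\}>0$. Since $\phi_0>0$, we have $\sigma(\mathcal L)\subset\mathcal L$, as in Oono and Suzuki (2020). All cells are closed cones with $b=0$.

### C.1 Proof of Theorem 5.1

Discard the null set of Theorem 4.1. By (N), we may also assume that no $F_m$ lies in $\mathcal L\cup\mathcal L^\perp$. Then $F_\infty$ exists, and $MF_\infty$ lies in the final cell, so $\sigma(MF_\infty)=DMF_\infty$.

The diagonal of $\mathsf A$ vanishes, so $\operatorname{trace}M_D=0$. There are two cases.

- If $M_D\ne0$, then $\rho=\lambda_{\max}(M_D)>0$, and $F_\infty$ is a positive multiple of $U_\rho$.
- If $M_D=0$, then $\alpha=0$, $\rho=0$ and $(DM)^2=0$. Hence $F_m=F_{m_0}+(m-m_0)\tau u$ with $u=DMF_{m_0}=\sigma(MF_{m_0})$. If $u\ne0$, then $F_\infty=u/|u|$. If $u=0$, call the trajectory *stationary*. In that case $F_\infty=F_{m_0}/|F_{m_0}|\notin\mathcal L\cup\mathcal L^\perp$.

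In all cases $DMF_\infty=\rho F_\infty$. Unless the trajectory is stationary, $F_\infty\in\operatorname{ran}D$, and $F_\infty\ge0$ entrywise if $\alpha=0$.

If $\alpha>0$, test $M_D$ on $D^{-1/2}\xi$, where $\xi$ is a top eigenvector of $M$. This gives $\rho\ge\alpha\lambda_{\max}(M)$. For $\alpha=0$ the bound just says $\rho\ge0$.

*Part 1.* The hypothesis forces $\rho_+>0$, since otherwise $\rho_-\ge0\ge\alpha\rho_+$. The eigenvalues of $M$ on $\mathcal L^\perp$ are at most
$$\nu=\max\{0,\rho_-,(1-\lambda_1)\rho_+\}<\alpha\rho_+\le\rho.$$
Write $F_\infty=X+X'$ with $X\in\mathcal L$ and $X'\in\mathcal L^\perp$. Let $Y=\sigma(MF_\infty)-\sigma(MX)$. The component of $Y$ in $\mathcal L^\perp$ is $\rho X'$. By (4),
$$\rho^2|X'|^2\le|Y|^2\le\langle Y,MX'\rangle=\rho\langle X',MX'\rangle\le\rho\nu|X'|^2.$$
Hence $X'=0$.

*Part 2.* The hypothesis forces $\rho_->0$, since otherwise $\rho_+\ge0\ge\alpha\rho_-$. Thus $\rho_->\rho_+$. We have
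$$\langle F_\infty,MF_\infty\rangle=\rho\langle F_\infty,D^{-1}F_\infty\rangle\ge\rho\ge\alpha\rho_-.$$
The function $\lambda\mapsto\max_j\mu_j(1-\lambda)$ is convex. It equals $\rho_+$ at $0$ and $\rho_-$ at $\lambda_{n-1}$. Decompose $F_\infty$ into graph frequencies and bound this function by its chord:
$$\langle F_\infty,MF_\infty\rangle\le\rho_++(\rho_--\rho_+)\frac{\mathcal R_\infty}{\lambda_{n-1}}.$$
The two inequalities give the claim.

*Part 3.* For a stationary trajectory we already know that $F_\infty\notin\mathcal L^\perp$. If $\alpha=0$ and the trajectory is not stationary, then $F_\infty\ge0$. Hence $F_\infty^\top\phi_0\ne0$ and $\mathcal R_\infty=1-\langle F_\infty,\mathsf AF_\infty\rangle\le1$.

Let $0<\alpha<1$, and suppose that $F_\infty\in\mathcal L^\perp$. Then $Z=MF_\infty\in\mathcal L^\perp$. Since
$$\rho F_\infty=\alpha Z+(1-\alpha)\max\{Z,0\},$$
the non-negative matrix $\max\{Z,0\}$ lies in $\mathcal L^\perp$, so it vanishes. Thus $Z\le0$, and $Z\in\mathcal L^\perp$ forces $Z=0$. This contradicts $\rho>0$. ∎

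### C.2 Proof of Theorem 5.2

**Lemma C.1.** *Suppose that $\sigma(MU)=\rho U$ and that $MU$ has no zero entry. Let $D$ belong to the cell containing $MU$, and suppose that $\rho=\lambda_{\max}(M_D)>0$. Then for all inputs near $U$,*
$$(1+\tau\rho)^{-m}F_m\to\Pi_\rho F_0\ne0.$$

*Proof.* The matrix $E=(I+\tau DM)/(1+\tau\rho)$ fixes $U$. By the spectral facts in Appendix B.2, $E^m\to\Pi_\rho$, so the powers of $E$ are bounded. For $F_0$ near $U$, every $ME^mF_0$ therefore has the same signs as $MU$. By induction, $F_m=(1+\tau\rho)^mE^mF_0$. Finally, $\Pi_\rho F_0$ is close to $U\ne0$. ∎

*Statement 2 implies statement 1.* Put $\rho=\lambda_{\max}(W_G)$. The strict inequality in statement 2 forces $\rho>0$. For $U=\phi_0v^\top$ we have $\sigma(MU)=\rho U$, $D=G\otimes I$ and $M_D=W_G\otimes\mathsf A$. The eigenvalues of $M_D$ on $\mathcal L^\perp$ are at most
$$\max\{0,\,-\kappa\lambda_{\min}(W_G),\,(1-\lambda_1)\rho\}<\rho.$$
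So $\rho=\lambda_{\max}(M_D)$ and $\operatorname{ran}\Pi_\rho\subset\mathcal L$. By Lemma C.1, all inputs near $U$ are LFD.

*Generic weights.* Call $W$ *generic* if, for every diagonal $G$ with diagonal entries in $\{\alpha,1\}$ and every eigenvector $v\in\operatorname{ran}G$ of $GW$, the vector $Wv$ has no zero entry. We claim that almost every symmetric $W$ is generic.

Fix $G\ne0$ and an index $j$. Consider the linear forms
$$v\mapsto\big(W(GW)^sv\big)_j,\qquad0\le s<\operatorname{rank}G,$$
on $\operatorname{ran}G$. By Cayley–Hamilton, their common kernel is invariant under $GW$, whose spectrum is real. So they are linearly dependent exactly when some eigenvector $v\in\operatorname{ran}G$ has $(Wv)_j=0$. Dependence is the vanishing of a determinant that is polynomial in $W$.

This polynomial is not identically zero. List $j$ first, then the remaining indices in the support of $G$, then the rest. In this order, take $W$ positive definite and tridiagonal with non-zero subdiagonal. On $\operatorname{ran}G$, the matrix $GW$ is invertible, tridiagonal and irreducible, so each of its eigenvectors has a non-zero first coordinate. The number $(Wv)_j$ is a non-zero multiple of that coordinate. This proves the claim.

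*Statement 1 implies statement 2.* Let $W$ be generic. Choose an LFD input outside the null sets of Appendix C.1. By (N), we may also assume that its trajectory avoids every proper subspace of the form $\{F:\Pi_\rho F\in\mathcal L\}$, over all cells and all non-zero eigenvalues.

The trajectory is not stationary, so $F_\infty=\phi_0v^\top\in\operatorname{ran}D$. Let $G$ be the diagonal matrix of the slopes in $D$ at one node. Then $v\in\operatorname{ran}G$ and $GWv=\rho v$. By genericity, $Wv$ has no zero entry. Consequently $\rho\ne0$, $G=\operatorname{diag}(\sigma'(Wv))$ and $D=G\otimes I$. Moreover,
$$\rho\le\lambda_{\max}(W_G)\le\lambda_{\max}(W_G\otimes\mathsf A)=\rho,$$
which proves the first condition of statement 2.

The number $-\kappa\lambda_{\min}(W_G)$ is an eigenvalue of $DM$ on $\mathcal L^\perp$, so it is at most $\rho$. If it were equal to $\rho$, then $\{F:\Pi_\rho F\in\mathcal L\}$ would be a proper subspace containing $F_{m_0}$, which we excluded. This proves the strict inequality. ∎

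### C.3 Proof of Proposition 5.3

Let $\phi^1,\phi^2$ be the restrictions of $\phi_0$ to the two sides of the graph, extended by zero. They are orthogonal and have equal norms, and $\mathsf A$ exchanges them.

*Part 1.* Changing signs on one side turns $M_D$ into the non-negative irreducible matrix $|W|D^{1/2}\mathsf AD^{1/2}$. By Theorem 5.1 and the Perron–Frobenius theorem, for almost every input $F_\infty$ is strictly positive on one side, say the first, and strictly negative on the other.

So $D$ equals $1$ on the first side and $\alpha$ on the second. The vector $\phi^1-\sqrt\alpha\,\phi^2$ is an eigenvector of $DM$ with this sign pattern. By Perron–Frobenius it is proportional to $F_\infty$. Its normalized Dirichlet energy is $1+2\sqrt\alpha/(1+\alpha)$.

*Part 2.* Let $v=(1,0)^\top$, $w=(\cos\vartheta,\sin\vartheta)^\top$ and $U=\phi^1v^\top+\phi^2w^\top$. Then
$$Wv=w,\qquad Ww=\big(1,\ \sin\vartheta(\cos\vartheta-1)\big)^\top.$$
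Hence $MU$ has no zero entry, and $\sigma(MU)=U$.

The active coordinates are channel 1 at all nodes and channel 2 on the second side. The weight $W_{22}=-1$ couples no two of them. On these coordinates $M_D$ is therefore non-negative and irreducible, and $U$ is a positive eigenvector. Elsewhere $M_D$ vanishes. By Perron–Frobenius, $1$ is the largest eigenvalue of $M_D$, and it is simple.

By Lemma C.1, all inputs near $U$ give exponential growth and $F_\infty=U/|U|$. For these inputs, $\mathcal R_\infty=1-\langle v,w\rangle=1-\cos\vartheta$. ∎
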